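\documentclass{siamltex}
\usepackage{amsmath,amssymb,amsfonts}

\title{A short proof by deflation for the FEAST algorithm with oblique projection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The FEAST algorithm with oblique projection, due to Yin, Chan and Yeung, computes the eigenvalues of a regular matrix pencil inside a contour that passes through no eigenvalue. Their main theorem concerns exact integration and a random starting matrix with as many columns as there are enclosed eigenvalues. It says that, with probability 1, the projected problem returns exactly these eigenvalues, with their multiplicities and their whole eigenspaces. Their proof rests on the Weierstrass canonical form. In this paper, we give a short and self-contained proof of the same theorem. It has two steps: (i) to split off one eigenvector at a time, which determines the range of the contour integral, and (ii) to read off the eigenpairs from one factorization. No canonical form, Jordan chain or resolvent identity is used. Defective eigenvalues and singular coefficient matrices need no separate treatment.
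\end{abstract}

\section{Introduction}
We study the generalized eigenvalue problem
\begin{equation}\label{eq:gep}
A{\bf x}=\lambda B{\bf x},
\end{equation}
with $A,B\in\mathbb{C}^{n\times n}$ and ${\bf x}\ne{\bf 0}$. The pencil $zB-A$ is assumed to be regular, which means that $\det(zB-A)$ is not the zero polynomial. Let $\Gamma$ be a positively oriented, rectifiable, simple closed curve on which this polynomial has no zero. Let $\lambda_1,\ldots,\lambda_s$ be its zeros inside $\Gamma$, repeated according to multiplicity. These are the eigenvalues to be computed, together with their eigenvectors.

Eigensolvers based on contour integrals, such as the Sakurai-Sugiura method \cite{SS03} and Polizzi's FEAST algorithm \cite{P09}, are designed for this task. FEAST was formulated for Hermitian problems with $B$ positive definite. Yin, Chan and Yeung \cite{YCY} showed that its Rayleigh-Ritz step can break down for other pencils, and they replaced this step by an oblique projection. Starting from a random matrix $Y\in\mathbb{R}^{n\times s}$, they form
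\begin{equation}\label{eq:Q}
Q=\frac{1}{2\pi\sqrt{-1}}\oint_\Gamma (zB-A)^{-1}B\,dz,\qquad U=QY,
\end{equation}
and solve the $s\times s$ problem
\begin{equation}\label{eq:proj}
\tilde A{\bf y}=\lambda\tilde B{\bf y},\qquad \tilde A=(BU)^*AU,\quad \tilde B=(BU)^*BU.
\end{equation}
Suppose that the entries of $Y$ are independent samples from a continuous distribution. Their main result \cite[Theorem 3.2]{YCY} is that, with probability 1, the eigenvalues of (\ref{eq:proj}) are $\lambda_1,\ldots,\lambda_s$, and $U$ maps each eigenspace of (\ref{eq:proj}) onto the corresponding eigenspace of (\ref{eq:gep}).

The work in this theorem lies in identifying the range of $Q$. The earlier arguments known to us do this by splitting the pencil into a direct sum, either by the Weierstrass canonical form or by the calculus of spectral projectors. Our goal is to show that no such splitting is needed. A single eigenvector makes the pencil block triangular, and $Q$ then takes the form
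$$
\begin{bmatrix}1&*\\0&Q_1\end{bmatrix},
$$
where $Q_1$ is the same integral for a pencil of order $n-1$. The block $*$ has no effect on the range, so it never has to be computed or eliminated. An induction on $s$ then gives the theorem. The only facts needed from complex analysis are Cauchy's theorem and the integral of $1/(z-\lambda)$.

The paper has the following plan. In Section 2, we review the two known approaches and say what we take from earlier work. In Section 3, we give the proof, which depends on none of the cited results. Section 4 contains our conclusions.

We write ${\rm span}\{X\}$, ${\rm rank}(X)$ and $X^*$ for the column space, the rank and the conjugate transpose of a matrix $X$. The $k$th column of the identity matrix $I$ is ${\bf e}_k$. Empty matrices are allowed, and an empty determinant equals $1$.

\section{Two known approaches}
In this section, we recall how the range of $Q$ has been determined before.

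\subsection{The Weierstrass canonical form}
The proof in \cite{YCY} begins with the Weierstrass form \cite{G59}, which contains the Jordan form as a special case. The Jordan blocks and the nilpotent blocks of the pencil are inverted and integrated to obtain a formula for $Q$. Relations along Jordan chains show that $A$ maps ${\rm span}\{Q\}$ into ${\rm span}\{BQ\}$, and the eigenspaces are compared by counting Jordan blocks. The random matrix $Y$ is handled by a theorem on zero sets of polynomials.

Related analyses \cite{IS10,IDS,Y15,Y16} start from the same canonical form. The most direct one that we know is Yin's proof for a random test subspace \cite[Theorem 4.1]{Y16}. It extracts the eigenpairs from a factorization of the projected pencil, but it imports the formula for $Q$ and the lemma on $Y$ from \cite{YCY}. The last step of our proof uses a factorization of this kind, which appears already in \cite{IS10,YCY}.

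\subsection{The resolvent identity}
Operator theory offers a route without canonical forms; see \cite[Chapter IV]{GGK}. The resolvent identity and a double contour integral show that $Q$ is a projector. A second projector is formed with the factors of the integrand in reverse order. The two are shown to split $A$ and $B$ into direct sums, and further integrals locate the spectrum of each summand. Our proof needs neither the second projector nor a complementary subspace, and it does not even use $Q^2=Q$.

The conclusion of Lemma \ref{lem:defl} below follows from either approach and is not new. Nor is the deflation of one eigenvector, which is the usual step in the construction of the generalized Schur form \cite{S72}, \cite[Chapter VI]{SS90}. A partial Schur form is also used in \cite{Y15} to choose a test subspace, although the contour integrals there are still evaluated by the Weierstrass form. Our contribution is to carry the range of $Q$ through the deflation step, so that this one step replaces the structure theory.

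\section{A proof by deflation}
The idea can be seen in a small triangular problem.

\vspace{2mm}\noindent
\textsc{Example 3.1}: Take $\Gamma$ to be the unit circle and
$$
A=\begin{pmatrix}0&1&*\\0&0&*\\0&0&1\end{pmatrix},\qquad
B=\begin{pmatrix}1&*&*\\0&1&*\\0&0&0\end{pmatrix},
$$
where the entries $*$ are arbitrary. Here $B$ is singular, and $0$ is a defective double eigenvalue. The matrix $(zB-A)^{-1}B$ is upper triangular with diagonal $1/z,\,1/z,\,0$, so $Q$ is upper triangular with diagonal $1,1,0$. Hence ${\rm span}\{Q\}={\rm span}\{{\bf e}_1,{\bf e}_2\}$, whatever the entries above the diagonal may be.

\vspace{2mm}
We now turn to the general case, with $A$, $B$, $\Gamma$ and $\lambda_1,\ldots,\lambda_s$ as in Section 1. If $A{\bf x}=\lambda B{\bf x}$, then
\begin{equation}\label{eq:eig}
(zB-A){\bf x}=(z-\lambda)B{\bf x}\qquad\mbox{for all }z.
\end{equation}

\begin{lemma}\label{lem:defl}
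There are matrices $X\in\mathbb{C}^{n\times s}$ and $M\in\mathbb{C}^{s\times s}$, with $M$ upper triangular and having the diagonal $\lambda_1,\ldots,\lambda_s$, such that
$$
{\rm span}\{X\}={\rm span}\{Q\},\qquad {\rm rank}(BX)=s,\qquad AX=BXM.
$$
In particular, ${\rm rank}(Q)=s$.
\end{lemma}

\begin{proof}
We use induction on $s$. If $s=0$, the integrand in (\ref{eq:Q}) is holomorphic inside and on $\Gamma$. Then $Q=0$, and we take $X$ and $M$ empty.

Let $s\ge1$, and let ${\bf x}$ be an eigenvector for $\lambda_1$. Taking $z\in\Gamma$ in (\ref{eq:eig}) shows that $B{\bf x}\ne{\bf 0}$, so there are nonsingular $S$ and $T$ with $S{\bf e}_1={\bf x}$ and $TB{\bf x}={\bf e}_1$. Replacing $(A,B)$ by $(TAS,TBS)$ keeps the eigenvalues with their multiplicities and turns $Q$ into $S^{-1}QS$. If $(X,M)$ works for the new pair, then $(SX,M)$ works for the old one. Thus we may assume that
$$
A=\begin{bmatrix}\lambda_1&{\bf a}\\0&A_1\end{bmatrix},\qquad
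B=\begin{bmatrix}1&{\bf b}\\0&B_1\end{bmatrix},
$$
with row vectors ${\bf a}$ and ${\bf b}$. Since $\det(zB-A)=(z-\lambda_1)\det(zB_1-A_1)$, the pencil $zB_1-A_1$ has no eigenvalue on $\Gamma$, and its eigenvalues inside $\Gamma$ are $\lambda_2,\ldots,\lambda_s$. Let $Q_1$ be its contour integral, and let $X_1$ and $M_1$ be given by the induction hypothesis. We have
$$
(zB-A)^{-1}B=\begin{bmatrix}(z-\lambda_1)^{-1}&*\\0&(zB_1-A_1)^{-1}B_1\end{bmatrix},
\qquad\mbox{so}\qquad
Q=\begin{bmatrix}1&*\\0&Q_1\end{bmatrix}.
$$
Set
$$
X=\begin{bmatrix}1&0\\0&X_1\end{bmatrix},\qquad
M=\begin{bmatrix}\lambda_1&{\bf a}X_1-{\bf b}X_1M_1\\0&M_1\end{bmatrix}.
$$
Subtracting multiples of the first column of $Q$ from the others clears the block $*$, so ${\rm span}\{Q\}={\rm span}\{X\}$. Finally,
$$
BX=\begin{bmatrix}1&{\bf b}X_1\\0&B_1X_1\end{bmatrix}\ \mbox{has rank }s,
\qquad
BXM=\begin{bmatrix}\lambda_1&{\bf a}X_1\\0&B_1X_1M_1\end{bmatrix}=AX.
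$$
\end{proof}

Next we check, by a standard argument, that a random starting matrix captures the whole range of $Q$.

\begin{lemma}\label{lem:rand}
If the entries of $Y\in\mathbb{R}^{n\times s}$ are independent and each has a continuous distribution, then ${\rm rank}(QY)=s$ with probability 1.
\end{lemma}

\begin{proof}
Fix the first $j-1$ columns of $Y$, where $1\le j\le s$, and let $\mathcal{V}$ be the span of their images under $Q$. Since $\dim\mathcal{V}<s={\rm rank}(Q)$, some $Q{\bf e}_k$ lies outside $\mathcal{V}$. Fix also all entries of the $j$th column $Y{\bf e}_j$ except the $k$th. At most one value of this entry gives $QY{\bf e}_j\in\mathcal{V}$, because two such values would give $Q{\bf e}_k\in\mathcal{V}$. A single value has probability $0$. By Fubini's theorem, with probability 1 no column of $QY$ lies in the span of the preceding ones.
\end{proof}

The theorem of Yin, Chan and Yeung now follows.

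\begin{theorem}\label{thm:main}
Let $zB-A$ be a regular pencil with no eigenvalue on $\Gamma$, and let $\lambda_1,\ldots,\lambda_s$ be its eigenvalues inside $\Gamma$, counted with multiplicity. Suppose that the $n\times s$ matrix $U=QY$ has rank $s$, as it does with probability 1 for the random $Y$ of Lemma \ref{lem:rand}.
\begin{enumerate}
\item[(a)] The eigenvalues of the projected problem (\ref{eq:proj}), counted with multiplicity, are $\lambda_1,\ldots,\lambda_s$. If $(\lambda,{\bf y})$ is an eigenpair of (\ref{eq:proj}), then $(\lambda,U{\bf y})$ is an eigenpair of (\ref{eq:gep}).
\item[(b)] If $\mathcal{Y}_\lambda$ is the eigenspace of (\ref{eq:proj}) for an eigenvalue $\lambda$, then $U\mathcal{Y}_\lambda$ is the whole eigenspace of (\ref{eq:gep}) for $\lambda$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a): Take $X$ and $M$ from Lemma \ref{lem:defl}. The columns of $U$ and those of $X$ are two bases of ${\rm span}\{Q\}$, so $U=XC$ with $C$ nonsingular. Hence $BU$ has full column rank, and $\tilde B=(BU)^*BU$ is nonsingular. With $N=C^{-1}MC$ we have $AU=BUN$, and therefore
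\begin{equation}\label{eq:fact}
(zB-A)U=BU(zI-N),\qquad z\tilde B-\tilde A=\tilde B(zI-N).
\end{equation}
It follows that $\det(z\tilde B-\tilde A)=\det(\tilde B)\prod_{i=1}^s(z-\lambda_i)$, and that
\begin{equation}\label{eq:equiv}
\tilde A{\bf y}=\lambda\tilde B{\bf y}
\quad\Longleftrightarrow\quad N{\bf y}=\lambda{\bf y}
\quad\Longleftrightarrow\quad AU{\bf y}=\lambda BU{\bf y}.
\end{equation}
Since $U{\bf y}\ne{\bf 0}$ for ${\bf y}\ne{\bf 0}$, this proves (a).

(b): By (\ref{eq:equiv}), it remains to show that every ${\bf x}$ with $A{\bf x}=\lambda B{\bf x}$ lies in ${\rm span}\{U\}$. By (a), $\lambda$ is inside $\Gamma$, and by (\ref{eq:eig}), $(zB-A)^{-1}B{\bf x}={\bf x}/(z-\lambda)$ on $\Gamma$. Integration gives $Q{\bf x}={\bf x}$. Thus ${\bf x}\in{\rm span}\{Q\}={\rm span}\{U\}$.
\end{proof}

We remark that the same proof applies when $U$ is any basis of ${\rm span}\{Q\}$ and the test matrix $BU$ is replaced by any $W\in\mathbb{C}^{n\times s}$ with $W^*BU$ nonsingular. In particular, the bases of the search and test subspaces may be orthonormalized first, as they are in the algorithm of \cite{YCY}.

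\section{Conclusions}
We have proved the main theorem of \cite{YCY} in its full generality, for every regular pencil and every contour that avoids the eigenvalues. One deflation step, repeated $s$ times, gives the rank of $Q$, the relation $AX=BXM$ and the multiplicities together. The identity $Q{\bf x}={\bf x}$ then gives the eigenspaces without any count of Jordan blocks. Like the original theorem, the result concerns the exact integral and says nothing about quadrature or rounding errors.

\end{document}
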